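# Sharp complexity of the MBFGS method with a Wolfe type line search in narrow curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of the MBFGS method of Li and Fukushima on nonconvex functions $f=h+\frac{\rho}{2}\|c\|^2$ with large $\rho$. The valley floor $c=0$ is a regular curve in $R^n$ with nonzero curvature and without three equally spaced collinear points. The method uses the shift $C\|g_k\|$ and any monotone Wolfe step at whose midpoint $f$ has not increased. We assume that the initial value and the initial level set are bounded independently of $\rho$. We prove that $O(\rho^{1/3})$ iterations bring the slope along the valley below any fixed tolerance. For nonsingular zero-residual least squares problems of this form, including the Rosenbrock family, $O(\rho^{1/3}+\ln(1/\varepsilon))$ iterations give $\|g_k\|\le\varepsilon$. If $c\in C^3$, the exponent $1/3$ cannot be improved by any method along whose steps $f$ is nonincreasing, whatever derivatives it uses.

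*MSC:* 90C30; 90C53; 65K05

*Keywords:* MBFGS method; Nonconvex minimization; Curved valley; Iteration complexity

## 1. Introduction

This paper concerns the number of iterations that a quasi-Newton method needs for the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

when $f$ is smooth but not convex. We write $g$ for the gradient of $f$.

Powell [17] proved that the BFGS method with the Wolfe line search converges on convex functions. Without convexity it can fail [4,5,15]. Li and Fukushima [14] therefore shifted the gradient difference in the update, and showed that the resulting MBFGS method satisfies $\liminf\|g_k\|=0$. Zhou and Zhang [20] obtained the same conclusion for a variant of the nonmonotone line search of Grippo et al. [9].

The gradient method has this property too, so these theorems do not explain why a quasi-Newton method should be preferred. Since the work of Fletcher and Powell [8], the standard evidence has been numerical performance in narrow curved valleys such as that of Rosenbrock [19], which is also a test problem in [20]. We consider the general valley

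$$f(x)=h(x)+\frac{\rho}{2}\|c(x)\|^2,\qquad h:R^n\to R,\quad c:R^n\to R^{n-1}, \tag{1.2}$$

where $n\ge2$ and $\rho$ is large. The gradient method with a stepsize of order $1/\rho$ needs order $\rho$ iterations to travel a fixed distance. On the other hand, a tangent step of length $\ell$ lowers $h$ by order $\ell$ and raises the second term by order $\rho\ell^4$. This familiar balance suggests that a descent method with perfect information needs about $\rho^{1/3}$ steps.

The available theory does not give such a bound for BFGS type methods. The global complexity results in [6,13,18] require convexity. The tool of Byrd and Nocedal [1], used in [14,20], guarantees at best the decrease of a gradient step. For other methods there are bounds that hold on all sufficiently smooth nonconvex functions. With Lipschitz constants of order $\rho$ and a fixed tolerance, they give:

- $\rho^{2/3}$, up to a logarithm, for the accelerated method of Carmon et al. [2];
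- $\rho^{5/8}$ for the quasi-Newton method of Jiang et al. [12], which is based on online learning;
- $\rho^{1/2}$ for the cubically regularized Newton method [16].

Our purpose is to prove that the MBFGS method attains the ideal count $\rho^{1/3}$ on (1.2). The floor must be curved in the sense of Assumption A below, $f(x_0)$ must be bounded independently of $\rho$, and the monotone Wolfe line search includes one test at the midpoint of the step. The method uses no restart, scaling or second derivative, and it does not know $\rho$, $h$ or $c$. To our knowledge, this is the first proof that a classical BFGS type method beats the fixed-step gradient method by a power of the condition number on such a class of nonconvex problems.

The difficulty is that, in the natural local metric, the Hessian changes by order one during every productive step. The usual bounded deterioration arguments then fail. We use a potential that depends only logarithmically on the moving metric and also contains the current gradient. It rises by at most a constant in a productive step and falls by a constant in every other step.

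Section 2 states the algorithm. Section 3 proves the upper bounds. Section 4 gives the matching lower bound and some examples.

## 2. Algorithm

The Wolfe conditions allow a step to cross a ridge and land in a distant part of the valley. We exclude this by checking one more function value.

**Algorithm 2.1** (*MBFGS method with a Wolfe type line search*).

Step 1: Choose $x_0\in R^n$, $0<\delta_1<\sigma<1$ and $C>0$. Set $B_0=I$ and $k:=0$.

Step 2: Stop if $g_k=0$. Otherwise set $d_k=-B_k^{-1}g_k$.

Step 3: Choose any $\alpha_k>0$ such that $s_k=\alpha_kd_k$ satisfies

$$f(x_k+s_k)\le f(x_k)+\delta_1g_k^Ts_k, \tag{2.1}$$

$$g(x_k+s_k)^Ts_k\ge\sigma g_k^Ts_k, \tag{2.2}$$

$$f(x_k+s_k/2)\le f(x_k). \tag{2.3}$$

Step 4: Set $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and $z_k=y_k+C\|g_k\|s_k$.

Step 5: Set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}. \tag{2.4}$$

Step 6: Increase $k$ by one and return to Step 2.

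Throughout the paper we write

$$\Delta_k=-g_k^Ts_k,\qquad q_k=g_k^TB_k^{-1}g_k,\qquad b_k=z_k^Ts_k .$$

Since $B_ks_k=-\alpha_kg_k$ and $\alpha_k=\Delta_k/q_k$, formula (2.4) and the usual determinant identity read

$$B_{k+1}=B_k-\frac{g_kg_k^T}{q_k}+\frac{z_kz_k^T}{b_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{b_kq_k}{\Delta_k^2}. \tag{2.5}$$

**Remark.** This is the update of [14], and the case $r=1$ of the update in [20]. By (2.2),

$$b_k\ge y_k^Ts_k\ge(1-\sigma)\Delta_k,\qquad b_k\ge C\|g_k\|\|s_k\|^2,\qquad \|z_k-y_k\|\le C\|g_k\|\|s_k\|. \tag{2.6}$$

We use no other property of $z_k$. Hence the results also hold if one takes the ordinary BFGS choice $z_k=y_k$ whenever $y_k^Ts_k\ge C\|g_k\|\|s_k\|^2$.

**Proposition 2.1.** *If $f\in C^1$ and its initial level set is bounded, then Algorithm 2.1 is well defined. The step can be chosen so that $f$ decreases along the whole segment $[x_k,x_{k+1}]$.*

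**Proof.** Suppose that $B_k$ is positive definite, and put $\varphi(\alpha)=f(x_k+\alpha d_k)$. Then $\varphi'(\alpha)<\sigma\varphi'(0)<0$ for small $\alpha\ge0$. This cannot hold for all $\alpha>0$, because the level set is bounded. The first $\alpha$ with $\varphi'(\alpha)=\sigma\varphi'(0)$ has all the required properties. By (2.6), $b_k>0$, so $B_{k+1}$ is positive definite. □

## 3. Global complexity

Let $f$ be given by (1.2), and let $J$ be the Jacobian of $c$. Where $J(x)$ has rank $n-1$, let $\nu(x)$ be a unit vector with $J(x)\nu(x)=0$.

**Assumption A.** The functions $h$ and $c$ are twice continuously differentiable, and $\bar f$ is a number with the following properties.

(1) The set $\Omega=\{x\mid h(x)+\frac12\|c(x)\|^2\le\bar f\}$ is bounded.

(2) At each point of the floor $V=\{x\in\Omega\mid c(x)=0\}$, $J$ has rank $n-1$ and $c''(x)[\nu,\nu]\ne0$. That is, the floor is a regular curve with nonzero curvature.

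(3) No point of $V$ is the midpoint of two distinct points of $V$.

In the rest of the paper Assumption A holds, $f(x_0)\le\bar f$, and $\rho\ge\rho_0$ with $\rho_0$ sufficiently large. The letter $K$ denotes positive constants that may change from line to line. These constants, those in $O(\cdot)$, and $\rho_0$ never depend on $\rho$, $k$, $x_0$ or the choice of stepsizes.

The first and second derivatives of $h$ and $c$ are bounded on the convex hull of $\Omega$. Every point with $f(x)\le\bar f$ lies in $\Omega$ and satisfies

$$\|c(x)\|\le K\rho^{-1/2},\qquad \|g(x)\|\le K\rho^{1/2},\qquad \|J(x)^Tw\|\ge\|w\|/K\quad\forall w\in R^{n-1}. \tag{3.1}$$

The last inequality follows from the first, Assumption A(2) and compactness. We call

$$|\nu^Tg|=|\nu^T\nabla h|=\min_w\|\nabla h+J^Tw\|$$

the *slope* at $x$. It is the stationarity residual for minimizing $h$ subject to $c=0$.

The curvature of the floor enters the upper bounds only through the following lemma.

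**Lemma 3.1.** *If $x$, $x+s/2$ and $x+s$ lie in $\Omega$, then*

$$\|s\|^2\le K\max\{\|c(x)\|,\|c(x+s/2)\|,\|c(x+s)\|\}.$$

**Proof.** Otherwise there are $x_j$ and $s_j\ne0$ for which the maximum is $o(\|s_j\|^2)$. Passing to a subsequence, let $x_j\to x$, $s_j\to s$ and $s_j/\|s_j\|\to v$. The points $x$, $x+s/2$ and $x+s$ lie in $V$, so $s=0$ by Assumption A(3). Then

$$\frac{c(x_j+s_j)-c(x_j)}{\|s_j\|}\to J(x)v,\qquad \frac{c(x_j+s_j)-2c(x_j+s_j/2)+c(x_j)}{\|s_j\|^2}\to\frac14c''(x)[v,v].$$

Both limits are zero, contrary to Assumption A(2). □

We now introduce the potential. Fix the constants

$$\kappa=\frac{\delta_1(1-\sigma)}2,\quad t=\frac2\kappa,\quad K_0=1+\max_\Omega\|J\|^2,\quad \lambda=\frac{\kappa}{16K_0},\quad \xi=\frac{\kappa}{8(33+(2t+3)n)} .$$

For positive definite matrices $B,G$ and a vector $g\ne0$, put $W=B+tG$ and

$$\Psi(B,g,G)=(2t+3)\ln\det W-2\ln\det B+\ln(g^TW^{-1}g)+\frac\lambda\rho\operatorname{tr}B. \tag{3.2}$$

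The use of traces and determinants goes back to [1,17], and the first two terms are related to the log-determinant divergences of [3]. The third term will record the progress made when $G$ is a good model of the Hessian.

**Lemma 3.2.** *Let $\gamma\ge1$.*

(i) *If $0\prec G'\preceq\gamma G$, then $\Psi(B,g,G')\le\Psi(B,g,G)+(2t+3)n\ln\gamma$.*

(ii) *If $G\succeq I/\gamma$, then $\Psi(B,g,G)\ge2\ln\|g\|-(2t+1)n\ln\gamma$.*

**Proof.** Let the columns of $Z$ form an orthonormal basis of $g^\perp$. Cramer's rule gives

$$\det W\cdot g^TW^{-1}g=\|g\|^2\det(Z^TWZ). \tag{3.3}$$

Therefore

$$\Psi=(2t+2)\ln\det W-2\ln\det B+\ln\det(Z^TWZ)+2\ln\|g\|+\frac\lambda\rho\operatorname{tr}B .$$

Part (i) follows from $B+tG'\preceq\gamma W$. Part (ii) follows from $W\succeq B$ and $W\succeq I/\gamma$. □

Given positive definite matrices $G_k$, we write $\Psi_k=\Psi(B_k,g_k,G_k)$. Statements about $\Psi_k$ refer to indices with $g_k\neq0$. When a single iteration is discussed, we drop the index $k$ and put

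$$\|v\|_G^2=v^TGv,\qquad \|v\|_*^2=v^TG^{-1}v,\qquad a=\frac{\|s\|_G^2}{\Delta},\qquad \Gamma=\frac{q\|s\|_G^2}{\Delta^2},\qquad \chi=\frac{\|g\|^2}{\rho q}.$$

We also write $\ln^+=\max\{\ln,0\}$. An iteration is called *regular* if

$$\|g(x+us)-g(x)-uGs\|_*\le\xi u\|s\|_G\quad\forall u\in[0,1], \tag{3.4}$$

$$\|z-Gs\|_*\le\xi\|s\|_G,\qquad G_{k+1}\preceq(1+\xi)G_k . \tag{3.5}$$

Condition (3.4) gives $y^Ts\le(1+\xi)\|s\|_G^2$ and $f(x+s)-f(x)\ge-\Delta+\frac12(1-\xi)\|s\|_G^2$. We combine these with (2.1), (2.2) and $\xi\le\delta_1/2$. Thus (3.4) alone implies

$$\frac{1-\sigma}2\le a\le2-\delta_1,\qquad a(2-a)\ge\kappa. \tag{3.6}$$

**Lemma 3.3.** *Suppose that $G_k\preceq K_0\rho I$.*

(i) *Suppose that, for some $L\ge1$, we have $\max\{\|y\|_*,\|z\|_*\}\le L\|s\|_G$, $\|s\|_G^2\le Lb$ and $G_{k+1}\preceq LG_k$. Then, with a constant $K_L$ depending on $L$,*

$$\Psi_{k+1}-\Psi_k\le K_L-2\ln^+\Gamma+2\ln^+a-\lambda\chi .$$

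(ii) *If the iteration is regular, then $\Psi_{k+1}-\Psi_k\le-\kappa/4$.*

**Proof.** Put

$$U=B-\frac{gg^T}{q}+tG,\qquad \zeta=\frac{t\,g^TU^{-1}g}{q},\qquad \phi=\frac{\|z\|_*^2}{b},\qquad m=\zeta\Gamma,$$

and write $|v|^2=v^TU^{-1}v$. The matrix $B-gg^T/q$ is positive semidefinite and annihilates $s$. Hence $U\succeq tG$ and $Us=tGs$. The Cauchy–Schwarz inequality $\Delta^2\le|g|^2s^TUs$ shows that $m\ge1$. Moreover $|g|^2=m\|s\|_G^2/(ta^2)$. Using $|v|^2\le\|v\|_*^2/t$ and $U^{-1}Gs=s/t$, we obtain

$$|v|\le a\,\frac{\|v\|_*}{\|s\|_G}\,|g|\quad\forall v,\qquad |g+Gs|^2=\Big(1-\frac{a(2-a)}m\Big)|g|^2. \tag{3.7}$$

We first update $B$ and $g$ with $G$ fixed. Since $W=U+gg^T/q$, we have $\det W=(1+\zeta/t)\det U$. Since $Z^TWZ=Z^TUZ$, identity (3.3) gives $\det W\cdot g^TW^{-1}g=\det U\cdot|g|^2$.

The new matrix $B_{k+1}+tG=U+zz^T/b$ dominates $U$, and its determinant is at most $(1+\phi/t)\det U$. Also $\|z\|^2/b\le K_0\rho\phi$. Together with (2.5), these facts give

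$$\begin{aligned}\Psi(B_{k+1},g_{k+1},G)-\Psi_k\le{}&(2t+3)\ln\Big(1+\frac\phi t\Big)-(2t+2)\ln\Big(1+\frac\zeta t\Big)-2\ln\Gamma\\&+2\ln\frac{\|s\|_G^2}{b}+\ln\frac{|g+y|^2}{|g|^2}+\lambda K_0\phi-\lambda\chi .\end{aligned} \tag{3.8}$$

The weighted arithmetic–geometric mean inequality $(t+\zeta)/(t+1)\ge\zeta^{1/(t+1)}$ yields

$$(t+1)\ln(1+\zeta/t)\ge\ln\zeta+(t+1)\ln(1+1/t). \tag{3.9}$$

(i) Here $\phi\le L^3$, and $|g+y|\le(1+La)|g|$ by (3.7). By (3.9) and $\zeta\ge1/\Gamma$, the second and third terms on the right of (3.8) add up to at most

$$-2\ln^+(1/\Gamma)-2\ln\Gamma=-2\ln^+\Gamma .$$

Lemma 3.2(i) accounts for the change from $G_k$ to $G_{k+1}$, and the assertion follows.

(ii) Here $b\ge(1-\xi)\|s\|_G^2$ and $\phi\le(1+\xi)^2/(1-\xi)\le1+7\xi\le2$. Thus the first term on the right of (3.8) is at most $(2t+3)\ln(1+1/t)+21\xi$, and the fourth is at most $4\xi$. By (3.4), (3.6) and (3.7),

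$$\frac{|g+y|^2}{|g|^2}\le\Big(\sqrt{1-\kappa/m}+2\xi\Big)^2\le1-\frac\kappa m+8\xi .$$

Using (3.9) and Lemma 3.2(i), we conclude that

$$\Psi_{k+1}-\Psi_k\le\frac1t-2\ln m-\frac\kappa m+2\lambda K_0+(33+(2t+3)n)\xi .$$

Since $m\ge1$ and $\kappa\le1$, we have $2\ln m+\kappa/m\ge\kappa$. The right side is therefore at most $\kappa/2-\kappa+\kappa/8+\kappa/8=-\kappa/4$. □

Next we choose the metric. Let $\omega_0\ge\omega_1\ge\cdots>0$ be numbers that represent the size of the slope, and define

$$\bar\tau_k=(\rho\omega_k^2)^{1/3},\qquad \tau_k=\max\{\bar\tau_k,\|g_k\|\},\qquad G_k=\rho J_k^TJ_k+\tau_kI,\qquad E_k=\frac{\bar\tau_k^2}{\rho}=\frac{\omega_k^2}{\bar\tau_k}. \tag{3.10}$$

The number $E_k$ is the decrease that an ideal step along the floor would give. The matrix $G_k$ is of Levenberg–Marquardt type, and the power $\omega_k^{2/3}$ also occurs in regularized Newton methods [7]. Here these quantities appear only in the analysis.

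Given $K_1\ge1$, we call the index $k$ *admissible* if

$$\omega_k\le K_1,\qquad \bar\tau_k\ge1/K_1,\qquad \|\nabla h(x_k)\|\le K_1\omega_k, \tag{3.11}$$

$$\|g_k\|\le\bar\tau_k/K_1\ \Longrightarrow\ |\nu(x_k)^Tg_k|\ge\omega_k/K_1 . \tag{3.12}$$

In the next two lemmas the constants and $\rho_0$ may depend on $K_1$. For admissible $k$ and large $\rho$, (3.1) gives $\tau_k\le\rho$, so that $G_k\preceq K_0\rho I$.

**Lemma 3.4.** *Let $k$ be admissible, and put $\beta=(\rho/\tau)^{1/2}\|s\|$. Then*

$$\beta\le K,\qquad \|s\|_G^2\le K\tau^2/\rho, \tag{3.13}$$

$$\|g(x+us)-g(x)-uGs\|_*\le Ku\big(\beta\|s\|_G+\sqrt\tau\|s\|\big)\quad\forall u\in[0,1],\qquad \|z-y\|_*\le C\sqrt\tau\|s\|, \tag{3.14}$$

$$\Delta/K\le\|s\|_G^2\le2y^Ts+K\tau\|s\|^2, \tag{3.15}$$

$$\|g_{k+1}\|\le\|g\|+K\sqrt\rho\,\|s\|_G,\qquad G_{k+1}\preceq(1+K\beta)^2\max\{1,\tau_{k+1}/\tau\}\,G . \tag{3.16}$$

*In particular, $\max\{\|y\|_*,\|z\|_*\}\le K\|s\|_G$ and $G_{k+1}\preceq KG$.*

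**Proof.** From $g=\nabla h+\rho J^Tc$, (3.1) and (3.11), we get $\rho\|c(x)\|\le K\tau$. Let $x'$ be one of the points $x$, $x+s/2$, $x+s$. Then $f(x')\le f(x)$ by (2.1) and (2.3), and $h(x)-h(x')\le K(\omega\|s\|+\|s\|^2)$. Hence

$$\rho^2\|c(x')\|^2\le K\big(\tau^2+\rho\omega\|s\|+\rho\|s\|^2\big)\le K\tau^2(1+\beta+\beta^2),$$

where we used $\omega\sqrt\rho\le\tau^{3/2}$ and $\tau\ge1/K_1$. Lemma 3.1 now gives $\beta^4\le K(1+\beta+\beta^2)$, so $\beta\le K$. It follows that

$$\|Js\|\le\|c(x+s)\|+\|c(x)\|+K\|s\|^2\le K\tau/\rho .$$

This proves (3.13).

For $v=us$, Taylor expansion of $c$ and the Lipschitz continuity of $J$ give

$$\begin{aligned}g(x+v)-g(x)={}&\nabla h(x+v)-\nabla h(x)+\rho J^TJv+\rho J^TO(\|v\|^2)\\&+O\big(\rho\|v\|\|Jv\|+\rho\|v\|^3+\rho\|c(x)\|\|v\|\big).\end{aligned} \tag{3.17}$$

The difference of the values of $\nabla h$ and the last two error terms are $O(\tau\|v\|)$. For all vectors $w$ of the appropriate dimension, $\|J^Tw\|_*\le\|w\|/\sqrt\rho$ and $\|w\|_*\le\|w\|/\sqrt\tau$. These bounds and (2.6) give (3.14).

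In particular $\|y\|_*$ and $\|z\|_*$ are at most $K\|s\|_G$, and so $(1-\sigma)\Delta\le y^Ts\le K\|s\|_G^2$. Taking the inner product of (3.17) with $v=s$, and using $\rho\|s\|^2\le K\tau$, we find

$$y^Ts\ge\rho\|Js\|^2-K\rho\|Js\|\|s\|^2-K\tau\|s\|^2\ge\frac\rho2\|Js\|^2-K\tau\|s\|^2 .$$

This proves (3.15).

Finally, $\|y\|\le\sqrt{K_0\rho}\,\|y\|_*$, and

$$\sqrt\rho\,\|J_{k+1}w\|\le\sqrt\rho\,\|Jw\|+K\beta\sqrt\tau\,\|w\|\quad\forall w\in R^n .$$

These inequalities give (3.16). By (3.13), (3.16) and $\bar\tau_{k+1}\le\bar\tau_k$, we have $\tau_{k+1}\le K\tau$. Hence $G_{k+1}\preceq KG$. □

The next lemma is the main step. An iteration either achieves a fixed fraction of the ideal decrease or lowers the potential.

**Lemma 3.5.** *There are constants $\eta,K>0$ such that, for every admissible $k$,*

$$\Psi_{k+1}-\Psi_k\le\begin{cases}-\kappa/4,&\text{if }\Delta_k\le\eta E_k,\\ K,&\text{otherwise.}\end{cases}$$

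**Proof.** Let $\delta\in(0,1/K_1]$ be a small number, which is fixed in Case 1.

*Case 1: $\|g\|\le\delta\bar\tau$ and $\Delta\le\delta^2E$.* We show that the step is almost normal to the floor in the metric $G$, and is therefore regular. The constants in this case do not depend on $\delta$.

We have $\tau=\bar\tau$. Write $s=(\nu^Ts)\nu+s_N$. Then $\|s_N\|\le K\|Js\|$ by (3.1), and $|\nu^Tg|\,|\nu^Ts|\le\Delta+\|g\|\|s_N\|$. Together with $|\nu^Tg|\le\|g\|$ and (3.12), this gives

$$\omega\|s\|\le K(\Delta+\|g\|\|Js\|).$$

Multiply by $E^{-1/2}=\sqrt\tau/\omega=\sqrt\rho/\tau$ and use (3.15). We obtain

$$\sqrt\tau\,\|s\|\le K\delta\big(\sqrt\Delta+\sqrt\rho\,\|Js\|\big)\le K\delta\|s\|_G .$$

By (3.13), it follows that $\beta=\sqrt\tau\,\|s\|E^{-1/2}\le K\delta$.

For small $\delta$, (3.14) now implies (3.4) and the first part of (3.5). Then (3.6) gives $\|s\|_G^2\le2\Delta\le2\delta^2E$. By (3.16), $\|g_{k+1}\|\le K\delta\tau\le\tau$ for small $\delta$. Hence $\tau_{k+1}\le\tau$ and $G_{k+1}\preceq(1+K\delta)^2G$. We fix $\delta$ so small that the iteration is regular. Lemma 3.3(ii) gives $\Psi_{k+1}-\Psi_k\le-\kappa/4$.

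From here on the constants may depend on $\delta$.

*Case 2: $\|g\|\le\delta\bar\tau$ and $\Delta>\delta^2E$.* By (3.13) and (2.6), $\|s\|_G^2\le KE\le K\Delta\le Kb$. Thus $a\le K$, and Lemmas 3.3(i) and 3.4 give $\Psi_{k+1}-\Psi_k\le K$.

*Case 3: $\|g\|>\delta\bar\tau$.* Now $\tau\le\|g\|/\delta$, so (3.15) and (2.6) give $\|s\|_G^2\le Kb$. This is the only place where the shift is needed. By (3.13),

$$a^2=\Gamma\,\frac{\|s\|_G^2}{q}\le K\Gamma\chi .$$

The function $2\ln^+\chi-\lambda\chi$ is bounded above. Hence Lemmas 3.3(i) and 3.4 yield

$$\Psi_{k+1}-\Psi_k\le K-\ln^+\Gamma+\ln^+\chi-\lambda\chi\le K-\ln^+(\Gamma\chi).$$

In particular the increase is at most $K$. Moreover, by (3.15),

$$\Gamma\chi=\frac{\|g\|^2\|s\|_G^2}{\rho\Delta^2}\ge\frac{E}{K\Delta}.$$

So $\Psi_{k+1}-\Psi_k\le-\kappa/4$ if $\Delta\le\eta E$ and $\eta$ is small enough.

We also take $\eta\le\delta^2$. Then Case 2 cannot occur when $\Delta\le\eta E$, and the lemma follows. □

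We can now prove the two main theorems. The first allows an arbitrary function $h$.

**Theorem 3.6.** *Let Assumption A hold and let $\varepsilon>0$. There are constants $\rho_0$ and $K$, which may depend on $\varepsilon$, with the following property. If $\rho\ge\rho_0$ and $f(x_0)\le\bar f$, then every run of Algorithm 2.1 has an iterate $x_k$ with*

$$k\le K\rho^{1/3},\qquad |\nu(x_k)^T\nabla h(x_k)|<\varepsilon,\qquad \|c(x_k)\|\le K\rho^{-1/2}.$$

**Proof.** The last inequality holds at every iterate by (3.1), and the slope is zero if the algorithm stops. Suppose that the slope is at least $\varepsilon$ at $x_0,\dots,x_N$. Take $\omega_k=1$ and $K_1=\max\{1,1/\varepsilon,\max_\Omega\|\nabla h\|\}$. Then every $k\le N$ is admissible, and $E_k=\rho^{-1/3}$.

By (2.1), $\sum\Delta_k\le(\bar f-\min_\Omega h)/\delta_1$. Hence at most $K\rho^{1/3}$ iterations have $\Delta_k>\eta E_k$. Since $B_0=I$, $G_0\preceq K_0\rho I$ and $\|g_0\|^2\le K\rho$, we have $\Psi_0\le K\ln\rho$. Lemmas 3.2(ii) and 3.5 now give

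$$2\ln\varepsilon\le\Psi_N\le K\ln\rho+K\rho^{1/3}-\kappa N/4 .$$

Therefore $N\le K\rho^{1/3}$. □

The second theorem describes the whole run for nonsingular zero-residual least squares problems.

**Theorem 3.7.** *Let Assumption A hold with $h=\frac12p^2$, where $p\in C^2$ and $\nu^T\nabla p\ne0$ on $V$. There are constants $\rho_0$ and $K$ such that, if $\rho\ge\rho_0$ and $f(x_0)\le\bar f$, then all iterates of Algorithm 2.1 satisfy*

$$\|g_k\|\le\exp\Big(K\rho^{1/3}-\frac{\delta_1(1-\sigma)}{16}\,k\Big),\qquad f(x_k)\le K\|g_k\|^2 . \tag{3.18}$$

*In particular, for every $\varepsilon\in(0,1)$, the method reaches $\|g_k\|\le\varepsilon$ in $O(\rho^{1/3}+\ln(1/\varepsilon))$ iterations.*

**Proof.** Write $f_k=f(x_k)$. By (3.1) and compactness, the square matrix $(\nabla p,\,J^T)$ has a uniformly bounded inverse on $\{f\le\bar f\}$ when $\rho$ is large. Since $g=p\nabla p+\rho J^Tc$, we have on this set

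$$p^2+\rho^2\|c\|^2\le K\|g\|^2,\qquad |\nu^T\nabla p|\ge1/K . \tag{3.19}$$

This proves the second part of (3.18).

Let $\theta\in(0,1)$ be small, and let $k_0$ be the first index with $\rho f_k\le\theta^4$. Put $k_0=\infty$ if there is none.

*The iterations $k\ge k_0$.* For these we replace the metric in (3.10) by the Gauss–Newton matrix

$$G_k=\rho J_k^TJ_k+\nabla p(x_k)\nabla p(x_k)^T,\qquad I/K\preceq G_k\preceq K_0\rho I .$$

The constants in this part do not depend on $\theta$. At $x$, $x+s/2$ and $x+s$ we have $\rho\|c\|\le2\theta^2$ and $|p|\le2\theta^2$. Hence $\|g\|\le K\theta^2$, and Lemma 3.1 gives $\sqrt\rho\,\|s\|\le K\theta$. In (3.17) we insert

$$\nabla h(x+v)-\nabla h(x)=\nabla p\,\nabla p^Tv+O\big((|p(x)|+\|v\|)\|v\|\big).$$

Since $\|J^Tw\|_*\le\|w\|/\sqrt\rho$ and $G\succeq I/K$, we obtain

$$\|g(x+us)-g(x)-uGs\|_*\le K\theta u\|s\|_G,\qquad \|z-y\|_*\le K\theta\|s\|_G .$$

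The Lipschitz continuity of $J$ and $\nabla p$ gives $G_{k+1}\preceq(1+K\theta)^2G_k$. We fix $\theta$ so small that all these iterations are regular. By Lemma 3.3(ii), each of them lowers $\Psi$ by at least $\kappa/4$.

*The iterations $k<k_0$.* Here we use (3.10) with

$$\omega_k=\max\{\sqrt{f_k},\ \theta^2/\sqrt\rho\}.$$

This sequence is nonincreasing, $\bar\tau_k\ge\theta^{4/3}$, and $\omega_k^2=f_k$ for $k<k_0$. Since $\|\nabla h\|\le K|p|\le K\sqrt f$, condition (3.11) holds for large $K_1$.

Suppose that $\|g_k\|\le\bar\tau_k/K_1$. If $K_1$ is large enough, then (3.19) gives

$$\rho\|c(x_k)\|^2\le\frac{K\bar\tau_k^2}{K_1^2\rho}=\frac{Kf_k}{K_1^2\bar\tau_k}\le f_k .$$

Thus $p(x_k)^2\ge f_k$, and $|\nu^Tg_k|=|p|\,|\nu^T\nabla p|\ge\omega_k/K$. So (3.12) holds for a suitable constant $K_1$, and every $k<k_0$ is admissible.

We have $E_k=f_k^{2/3}\rho^{-1/3}$. If $\Delta_k>\eta E_k$, then (2.1) gives

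$$f_k^{1/3}-f_{k+1}^{1/3}\ge\frac{f_k-f_{k+1}}{3f_k^{2/3}}\ge\frac{\delta_1\eta}{3}\rho^{-1/3}.$$

There are therefore at most $K\rho^{1/3}$ such iterations. By Lemma 3.5, each of them raises $\Psi$ by at most $K$, and every other iteration lowers it by at least $\kappa/4$.

*The whole run.* At $k_0$ we pass from the metric (3.10) to the Gauss–Newton matrix. Since $\tau_{k_0}\ge\theta^{4/3}$, Lemma 3.2(i) shows that this raises $\Psi$ by at most $K$. As before, $\Psi_0\le K\ln\rho$. Both metrics are at least $I/K$. Hence, whenever $g_k\ne0$, Lemma 3.2(ii) gives

$$2\ln\|g_k\|-K\le\Psi_k\le K\rho^{1/3}-\kappa k/4 .$$

This is the first part of (3.18). □

## 4. A lower bound and examples

We now show that the exponent $1/3$ is sharp. The argument makes precise the balance described in the introduction, and it places no restriction on how the directions are chosen. Jarre [11] earlier used continuous descent paths to prove a lower bound, exponential in $n$, for Nesterov's Chebyshev–Rosenbrock function.

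**Theorem 4.1.** *Let Assumption A hold, let $c\in C^3$, and let $d>0$. There are constants $\rho_0$ and $K$ with the following property. Suppose that $\rho\ge\rho_0$, $f(x_0)\le\bar f$, and $f$ is nonincreasing along each segment of a polygonal path $x_0,\dots,x_N$. If $\|x_N-x_0\|\ge d$, then $N\ge\rho^{1/3}/K$.*

**Proof.** Consider one segment $[x,x+s]$, and put $D=f(x)-f(x+s)$. On this segment $\|c\|\le K\rho^{-1/2}$, so $\|s\|\le K\rho^{-1/4}$ by Lemma 3.1.

Suppose that $\|s\|\ge\rho^{-1/3}$. Then

$$\|Js\|\le K(\rho^{-1/2}+\|s\|^2)\le K\rho^{-1/6}\|s\| .$$

For large $\rho$, the direction of $s$ is thus close to $\pm\nu(x)$. By Assumption A(2) and compactness, $w=c''(x)[s,s]$ satisfies $\|w\|\ge\|s\|^2/K$. For $u\in[0,1]$, Taylor's theorem gives

$$\|c(x+us)\|^2=\Big\|c(x)+uJs+\frac{u^2}2w\Big\|^2+O(\rho^{-1/2}\|s\|^3).$$

The remainder is $O(\rho^{-1/6}\|s\|^4)$. The first term is a quartic polynomial in $u$ with leading coefficient $\|w\|^2/4$. Hence the fourth difference of $\|c(x+us)\|^2$ at $u=0,\frac14,\frac12,\frac34,1$ is at least $\|s\|^4/K$.

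On the other hand, $\frac\rho2\|c\|^2=f-h$ varies by at most $D+K\|s\|$ on the segment. Therefore $\rho\|s\|^4\le K(D+\|s\|)$. It follows that every segment, including those shorter than $\rho^{-1/3}$, satisfies

$$\|s\|\le K\rho^{-1/3}+K(D/\rho)^{1/4}.$$

The decreases $D$ add up to at most $\bar f-\min_\Omega h$. Summing over the segments and using Hölder's inequality, we get

$$d\le KN\rho^{-1/3}+K(N\rho^{-1/3})^{3/4}.$$

Thus $N\rho^{-1/3}$ is bounded below by a positive constant. □

The theorem applies, for instance, to any Newton type method whose line search stops at or before the first local minimizer. It also applies to Algorithm 2.1 with the steps of Proposition 2.1.

For comparison, a gradient step with $\alpha_k\le K/\rho$ that satisfies (2.1) has $\|s_k\|^2\le K(f(x_k)-f(x_{k+1}))/\rho$. By the Cauchy–Schwarz inequality, at least $\rho/K$ such steps are needed to travel a fixed distance.

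As an example, let $T$ be a polynomial of degree two, denote the coordinates of $x$ by $x^{(i)}$, and consider

$$f(x)=\frac12\big(x^{(1)}-1\big)^2+\frac\rho2\sum_{i=1}^{n-1}\big(x^{(i+1)}-T(x^{(i)})\big)^2 . \tag{4.1}$$

Up to constant factors, this family contains two standard test problems.

- The Rosenbrock function [19] has $n=2$ and $T(u)=u^2$.
- Nesterov's smooth Chebyshev–Rosenbrock function [10,11] has $T(u)=2u^2-1$.

The set $\Omega$ is bounded for every $\bar f$, as one sees by bounding the coordinates in turn. The Jacobian of $(p,c)$ is triangular with unit diagonal. Hence $J$ has full rank, $\nu^T\nabla p=\nu^{(1)}\ne0$, and the first component of $c''[\nu,\nu]$ is $-T''(\nu^{(1)})^2\ne0$, where $T''$ is a nonzero constant.

If $x$, $x+s/2$ and $x+s$ lie on the floor, the second difference of the first component of $c$ shows that $s^{(1)}=0$. A point of the floor is determined by its first coordinate, so $s=0$. Thus Theorems 3.7 and 4.1 apply.

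**Corollary 4.2.** *Fix $n\ge2$ and $\varepsilon\in(0,1)$. Let $f$ be given by (4.1) with $T(u)=u^2$ or $T(u)=2u^2-1$, and let $x_0=(-1,1,\dots,1)^T$. As $\rho\to\infty$, every run of Algorithm 2.1 reaches $f(x_k)\le\varepsilon$ in $O(\rho^{1/3})$ iterations. Every method along whose steps $f$ is nonincreasing needs at least a constant multiple of $\rho^{1/3}$ iterations.*

**Proof.** We have $f(x_0)=2$ for all $\rho$. Any point with $f\le\varepsilon$ is at distance at least $2-\sqrt2$ from $x_0$. Apply Theorems 3.7 and 4.1. □

## 5. Conclusions

Under Assumption A, the MBFGS method with a monotone Wolfe line search and a midpoint test follows a narrow curved valley in $O(\rho^{1/3})$ iterations. Using only function values and gradients, it matches, up to a constant factor, the best possible polygonal descent path when $c\in C^3$.

The constants depend on the dimension and on the geometry of the valley. The analysis does not cover floors of dimension greater than one, the BFGS method without any shift, or the Armijo type and nonmonotone line searches of [20]. Theorem 4.1 shows that a smaller exponent is possible only if $f$ is allowed to rise somewhere along the path, which is the freedom that a nonmonotone line search provides.
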